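\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cont}[1]{\mathcal{C}^{#1}}
\newcommand{\orb}{\eta_\star}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\xp}{x_\perp}
\newcommand{\Acl}{A_\perp^{cl}}
\newcommand{\tr}{^{\mathsf T}}

\title{\large\bf Sliding Manifolds for Robust Orbital Stabilization:\\ A Short Proof in Floquet Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}---A short proof is given of the theorem of S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman on sliding manifolds for periodic orbits. The hypotheses are theirs: an exponentially stabilizing nominal feedback, a real Floquet--Lyapunov factorization having the period of the orbit, and an invariant subspace complementary to the input directions. One identity, written in Floquet coordinates, shows both that the equivalent control cancels matched perturbations while agreeing with the nominal feedback to first order, and that the orbit is locally exponentially stable in sliding mode. The original statement also asserts that the switching function is $\cont{2}$ and the equivalent feedback $\cont{1}$. Two examples show that this is false under the original assumptions. It is proved here when the input matrix is $\cont{1}$ and the transverse coordinates are $\cont{3}$.

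\section{Introduction}
A feedback is \emph{orbitally stabilizing} if it turns a prescribed periodic motion into an asymptotically stable limit cycle. Such feedback is commonly designed from a linearization of the dynamics transverse to the orbit; see, for example, \cite{shiriaev,mohammadi}. The design relies on a model, and an unknown disturbance can displace or destroy the cycle.

Sliding mode control \cite{utkin} removes the effect of disturbances that enter through the input channels by holding the state on a suitable manifold. For linear systems, this manifold may be chosen as an invariant subspace of a nominal closed loop \cite{ackermann}. S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman \cite[Thm.~2]{source} obtained a counterpart for periodic orbits by means of Floquet theory, generalizing an idea which they credit to Freidovich and Gusev. Related designs have since appeared in \cite{surov,surovfreid,example}. The stability theorems in \cite{surov,surovfreid} concern the linearized dynamics, and we know of no later proof of the nonlinear theorem of \cite{source}.

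The proof in \cite{source} returns from the transverse linearization to the linearization of the full system, verifies there a separately proved criterion, and concludes with the Andronov--Vitt theorem. Can one stay in the coordinates in which the manifold is defined? The contribution of this paper is a proof that does so. It uses only calculus, including the inverse function theorem, and linear algebra. Its ingredients are classical or have precursors in \cite{source}, as detailed in Section~\ref{sec:compare}.

One part of the statement needs a correction. The conclusions about the first-order behaviour of the equivalent control and about stability are proved under exactly the original assumptions. The asserted orders of differentiability are false under those assumptions. We prove them for a $\cont{1}$ input matrix and $\cont{3}$ transverse coordinates, and show that neither requirement can be omitted. Smooth models are unaffected.

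\paragraph{Notation.}
$\|\cdot\|$ is the Euclidean norm, $I$ an identity matrix, $[a;b]$ a column, and $Dh$ the Jacobian matrix of $h$. For $J$ of full row rank, $J^\dagger=J\tr(JJ\tr)^{-1}$. The distance from $x$ to the orbit is $d=d(x)$, and a \emph{tube} is a set $\{d<\epsilon\}$ with $\epsilon>0$. We write $h=o(d^j)$ if, for each $\delta>0$, the bound $\|h\|\le\delta d^j$ holds in some tube; the case $j=0$ is written $o(1)$. We write $\|h\|\asymp d$ if $c^{-1}d\le\|h\|\le cd$ in some tube, for some $c>0$.

\section{Problem Formulation and Outline of the Proof}
\subsection{Problem Formulation}\label{sec:problem}
The setting is that of \cite{source}. The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)\big(u+\Delta(x,t)\big),\qquad x\in\R^n,\quad u\in\R^m,\quad m<n,
\end{equation}
where $f$ is $\cont{2}$, $g$ is locally Lipschitz with independent columns, and $\Delta$ is an unknown bounded perturbation. The equation $\dot x=f(x)$ has a nonconstant periodic solution with orbit $\orb$. A $\cont{2}$ feedback $k$, vanishing on $\orb$, makes $\orb$ exponentially stable for the \emph{nominal system}
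\begin{equation}\label{eq:nom}
\dot x=f(x)+g(x)k(x).
\end{equation}
This means that solutions of \eqref{eq:nom} starting close enough to $\orb$ remain in any prescribed tube, and that there are $C,\lambda>0$ such that all solutions starting in some tube satisfy\footnote{The first requirement follows from the second by continuous dependence on initial data. The usual definition, with a factor $d(x(0))$ on the right of \eqref{eq:decay}, implies both.}
\begin{equation}\label{eq:decay}
d(x(t))\le Ce^{-\lambda t},\qquad t\ge0.
\end{equation}

Let $\sigma$ be a $\cont{1}$ function from a tube to $\R^m$, and let $\Sigma:=\{\sigma=0\}$. An \emph{equivalent control} \cite{utkin} at $x\in\Sigma$ and time $t$ is a value of $u$ for which the derivative of $\sigma$ along \eqref{eq:sys} is zero. A \emph{sliding motion} is an absolutely continuous solution of \eqref{eq:sys}, for some input $u(t)$, that lies in $\Sigma$. Its input is therefore an equivalent control for almost every $t$.

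\begin{problem}\label{prob}
Find a time-invariant switching function $\sigma$, vanishing on $\orb$, whose equivalent control in some tube is
\begin{equation}\label{eq:ueq}
u_{eq}=\hat k(x)-\Delta(x,t),\qquad\text{where}\quad \hat k=0\ \text{ and }\ D\hat k=Dk\ \text{ on }\orb.
\end{equation}
\end{problem}

Problem~1 of \cite{source} also asks that $\sigma$ be $\cont{2}$ and $\hat k$ be $\cont{1}$. These requirements are treated in Theorem~\ref{thm}(c) and Proposition~\ref{prop}.

\subsection{Outline of the Proof}
The argument has three steps.
\begin{itemize}
\item[\bf 1)] \emph{Floquet coordinates:} Apply the Floquet--Lyapunov transformation to the nonlinear system itself. The switching function becomes linear, with constant coefficients.
\item[\bf 2)] \emph{Equivalent control:} Solve $\dot\sigma=0$. The linear part of the dynamics drops out on $\Sigma$, which leaves $\hat k-k=o(d)$.
\item[\bf 3)] \emph{Stability:} Use the same quadratic form for the nominal and the sliding motions. Decay of the former makes it positive definite, and this gives decay of the latter.
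\end{itemize}
The identity of step 1 and the theorem are stated in Section~\ref{sec:main} and proved in Appendix~\ref{app}. Section~\ref{sec:case} contains the two examples, on which the proofs do not depend.

\section{The Sliding Manifold in Floquet Coordinates}\label{sec:main}
\subsection{Preliminaries: Coordinates near the orbit}\label{sec:prelim}
Let $\Ic$ be the circle $\R/s_T\mathbb Z$, and let $x_s:\Ic\to\orb$ be a bijective $\cont{2}$ parameterization with $x_s'\ne0$ and
\[
f(x_s(s))=\rho(s)x_s'(s),
\]
where $\rho$ is a positive $\cont{1}$ function.

\begin{definition}
A \emph{projection operator} is a $\cont{2}$ map $p$ from a tube to $\Ic$ with $p(x_s(s))=s$. \emph{Transverse coordinates} are given by a $\cont{2}$ map $\xp:\R^n\to\R^{n-1}$ with $\xp=0$ and $\operatorname{rank}D\xp=n-1$ on $\orb$.
\end{definition}

Fix transverse coordinates and put $f_\perp:=D\xp f$. Evaluating the right-hand sides at $x_s(s)$, define the continuous matrix functions
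\begin{equation}\label{eq:ABK}
A_\perp(s):=Df_\perp(D\xp)^\dagger,\qquad B_\perp(s):=D\xp\,g,\qquad K_\perp(s):=Dk\,(D\xp)^\dagger.
\end{equation}
Let $\Acl:=A_\perp+B_\perp K_\perp$, and let $\Psi$ solve
\begin{equation}\label{eq:stm}
\rho(s)\Psi'(s)=\Acl(s)\Psi(s),\qquad\Psi(0)=I.
\end{equation}
A \emph{real, $s_T$-periodic Floquet--Lyapunov factorization} is a representation
\begin{equation}\label{eq:FL}
\Psi(s)=L(s)e^{sF},\qquad L(s+s_T)=L(s),
\end{equation}
with $L$ and the constant matrix $F$ real. The factor $L=\Psi e^{-sF}$ is necessarily $\cont{1}$ and nonsingular. The following identity is the basis of the proof.

\begin{lemma}[Floquet coordinates]\label{lem}
Given \eqref{eq:FL} and a projection operator $p$, put
\[
s:=p(x),\qquad z:=L^{-1}(p(x))\,\xp(x).
\]
Then $x\mapsto(s,z)$ is a $\cont{1}$ diffeomorphism of a tube onto a neighbourhood of $\Ic\times\{0\}$, and $\|z\|\asymp d$. Along \eqref{eq:sys},
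\begin{equation}\label{eq:key}
\dot z=\rho(s)Fz+r(x)+G(x)\big(u+\Delta-k(x)\big),
\end{equation}
where $r$ and $G$ are continuous, $r=o(d)$, and $G(x_s(s))=L^{-1}(s)B_\perp(s)$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:lem}.

\subsection{Main Result: Equivalent control and stability in sliding mode}
\begin{theorem}[cf.\ {\cite[Thm.~2]{source}}]\label{thm}
Under the assumptions of Sections~\ref{sec:problem} and~\ref{sec:prelim}, suppose that a real factorization \eqref{eq:FL} exists and that $\hat S\in\R^{m\times(n-1)}$ satisfies
\begin{enumerate}
\item $\det[\hat SL^{-1}(s)B_\perp(s)]\ne0$ for all $s\in\Ic$;
\item $\hat Sz=0\implies\hat SFz=0$.
\end{enumerate}
For any projection operator $p$, the $\cont{1}$ function
\[
\sigma(x):=\hat SL^{-1}(p(x))\,\xp(x)
\]
has the following properties in some tube.
\begin{itemize}
\item[(a)] It solves Problem~\ref{prob}. The equivalent control exists, is unique, and has the form \eqref{eq:ueq}, with $\hat k$ continuous in the tube and differentiable at every point of $\orb$.
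\item[(b)] The orbit is exponentially, hence asymptotically, stable in sliding mode. There are $c,\gamma,\delta>0$, independent of $\Delta$, such that every sliding motion with $d(x(t_0))<\delta$ stays in a compact subset of the tube and satisfies
\[
d(x(t))\le c\,e^{-\gamma(t-t_0)}d(x(t_0)),\qquad t\ge t_0.
\]
\item[(c)] If $\Acl$ is $\cont{1}$, then $\sigma$ is $\cont{2}$. If $\sigma$ is $\cont{2}$ and $g$ is $\cont{1}$, then $\hat k$ is $\cont{1}$. Both conclusions hold when $g$ is $\cont{1}$ and $\xp$ is $\cont{3}$.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:thm}.

\begin{remark}
Given condition 1, condition 2 is also necessary for (a). By \eqref{eq:key}, the equivalent control always satisfies
\[
u_{eq}+\Delta-k=-\rho\,(\hat SG)^{-1}\hat SFz+o(d).
\]
Fix $s$ and take $z=\varepsilon z_0$ with $\hat Sz_0=0$. Property \eqref{eq:ueq} makes the left-hand side $o(\varepsilon)$ as $\varepsilon\to0$, so $\hat SFz_0=0$.
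\end{remark}

\subsection{Comparison to the original proof}\label{sec:compare}
The proof in \cite{source} has three parts. A criterion for general switching functions, phrased in terms of the $n$-dimensional linearization, is obtained by expanding about the nearest point of the orbit (Lemma~6 and Appendix~B.3). It is checked by differentiating $\hat SL^{-1}D\xp$ along the orbit, splitting the kernel of this matrix into two pieces, and relating the full linearization to the transverse one (Appendix~B.4). Stability comes from the Andronov--Vitt theorem (Lemma~5). Here the first two parts are replaced by multiplying \eqref{eq:key} by $\hat S$, and the third by one differential inequality. The transverse linearization, which is quoted in \cite{source}, is derived within the proof of Lemma~\ref{lem}.

The closest precursors of our argument are in \cite{source} itself. Its Lemma~8, used after the main theorem to design a reaching law, is an equation for $\dot\sigma$ that corresponds to $\hat S$ times \eqref{eq:key}. A footnote to its Appendix~B.4 suggests deducing stability from reducibility, through theorems of Massera \cite{massera} and of Hauser and Chung \cite{hauser}. Our observation is that the equation for the whole vector $z$ gives both conclusions directly.

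The remaining ingredients are standard. Coordinates near a periodic orbit are treated in \cite[Ch.~VI]{hale} and \cite{hauser}, and formulas such as \eqref{eq:ABK} in \cite{mohammadi}. The use of a shifted Lyapunov equation, whose solution is not known beforehand to be definite, is taken from the usual proof of instability in the first approximation; see \cite[Thm.~4.7]{khalil}.

\section{Case Study: Loss of Smoothness near a Circular Orbit}\label{sec:case}
We now show that the additional hypotheses in Theorem~\ref{thm}(c) cannot be omitted.

\subsection{System model}
Describe points of $\R^3$ near the horizontal unit circle $\orb$ by the angle $\theta$, the radius $1+y_1$ and the height $y_2$, so that $d=\|y\|$. Consider
\[
\dot\theta=1,\qquad\dot y_1=-y_1,\qquad\dot y_2=y_1^2+b(\theta)(u+\Delta),\qquad k=-y_2,
\]
where $b\ge1$ is Lipschitz and $2\pi$-periodic. All data can be extended to $\R^3$ by cutoff functions, keeping $g\ne0$. Nominal solutions satisfy $\frac12\frac{d}{dt}\|y\|^2\le-(1-\|y\|)\|y\|^2$, so $\orb$ is exponentially stable. We take $p=\theta$, $\rho=1$ and $\hat S=[0,1]$.

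\subsection{A Lipschitz input matrix}
Let $b=1+|\sin\theta|$ and $\xp=y$. Denote the mean of $b$ by $\bar b$, and put $\beta(s):=\int_0^s(b(v)-\bar b)\,dv$. Then $B_\perp=[0;b]$ and
\[
\Acl=\operatorname{diag}(-1,-b),\qquad L=\operatorname{diag}(1,e^{-\beta}),\qquad F=\operatorname{diag}(-1,-\bar b).
\]
Conditions 1 and 2 hold, and
\[
\sigma=e^{\beta(\theta)}y_2,\qquad \hat k|_\Sigma=-y_1^2/b(\theta).
\]
At $\theta=0$, the function $\partial_\theta\sigma$ is not differentiable when $y_2\ne0$, and $\hat k|_\Sigma$ is not differentiable when $y_1\ne0$.

\subsection{Twice differentiable transverse coordinates}
Let $b=1$, let $a(\theta):=\sin\theta\,|\sin\theta|$, and take
\[
\xp=\big[\,y_1;\ y_2+\phi(\theta,y_1)\,\big],\qquad\phi(\theta,y_1):=\int_\theta^{\theta+y_1}a(v)\,dv.
\]
Since $a$ is $\cont{1}$, these coordinates are $\cont{2}$. To first order in $y$ they equal $[y_1;y_2+a(\theta)y_1]$. Hence $B_\perp=[0;1]$ and
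\[
\Acl=\begin{bmatrix}-1&0\\a'&-1\end{bmatrix},\qquad L=\begin{bmatrix}1&0\\a&1\end{bmatrix},\qquad F=-I.
\]
Conditions 1 and 2 hold again, and
\[
\sigma=y_2+\phi-a(\theta)y_1,\qquad
\hat k|_\Sigma=a'(\theta)y_1-y_1^2-(1-y_1)\big(a(\theta+y_1)-a(\theta)\big).
\]
The function $a'=2|\sin\theta|\cos\theta$ has a corner at $0$. Thus $\sigma$ is not $\cont{2}$, and $\hat k|_\Sigma$ is not a $\cont{1}$ function of $(\theta,y_1)$.

In both examples, $\Sigma$ is a $\cont{1}$ graph over $(\theta,y_1)$, and the values of $\hat k$ on $\Sigma$ are forced by $\dot\sigma=0$. This proves the following.

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm}, it can happen that, in every tube, $\sigma$ is not $\cont{2}$ and no $\cont{1}$ map $\hat k$ satisfies \eqref{eq:ueq}. This occurs with $\xp$ smooth, and it also occurs with $g$ smooth.
\end{proposition}

\section{Concluding Remarks}
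Both the form of the equivalent control and the stability of the sliding motion follow from the identity \eqref{eq:key}, under the assumptions of \cite{source}. Additional smoothness of the data is needed only for additional smoothness of $\sigma$ and $\hat k$. Like the original theorem, the result is local, presupposes the factorization \eqref{eq:FL} and the matrix $\hat S$, and concerns motion on $\Sigma$. Control laws for reaching $\Sigma$ are discussed in \cite[Sec.~5.3]{source}.

\appendix
\section{Proofs of statements}\label{app}
\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}
On $\orb$ we have $Dp\,x_s'=1$, and $x_s'$ spans $\ker D\xp$. The map $x\mapsto(s,y):=(p(x),\xp(x))$ therefore has a nonsingular Jacobian on the compact set $\orb$, where it is also one-to-one. By the inverse function theorem, it is a $\cont{2}$ diffeomorphism of a tube onto a neighbourhood of $\Ic\times\{0\}$.\footnote{If it were one-to-one in no tube, pairs of distinct points with equal images would converge to points of $\orb$. These limits would coincide, contradicting local injectivity.} The mean value inequality for this map and its inverse gives $\|y\|\asymp d$. Since $L$ is $\cont{1}$, periodic and nonsingular, the first two claims follow for $z=L^{-1}(s)y$.

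Any $\cont{1}$ function $h$ vanishing on $\orb$ satisfies $h=H(s)y+o(d)$ with $H(s):=\partial_yh(s,0)$, by uniform continuity of $\partial_yh$. As $\partial_sh(s,0)=0$, the chain rule gives $Dh=H\,D\xp$ on $\orb$, so $H=Dh\,(D\xp)^\dagger$. Both $f_\perp$ and $k$ vanish on $\orb$, and hence
\[
f_\perp=A_\perp(s)y+o(d),\qquad k=K_\perp(s)y+o(d).
\]
By continuity, $D\xp\,g=B_\perp(s)+o(1)$ and $Dp\,(f+gk)=\rho(s)+o(1)$. Along the nominal system \eqref{eq:nom} we thus have
\[
\dot y=\Acl(s)y+o(d),\qquad\dot s=\rho(s)+o(1).
\]
By \eqref{eq:stm} and \eqref{eq:FL}, $\Acl L-\rho L'=\rho LF$. Differentiating $y=L(s)z$ along \eqref{eq:nom} gives
\[
L\dot z=\dot y-\dot s\,L'z=(\Acl L-\rho L')z+o(d)=\rho LFz+o(d).
\]
In other words, the continuous function $r:=Dz\,(f+gk)-\rho(s)Fz$ is $o(d)$. Writing \eqref{eq:sys} as $\dot x=(f+gk)+g\,(u+\Delta-k)$ yields \eqref{eq:key} with $G:=Dz\,g$. On $\orb$, where $\xp=0$, we have $Dz=L^{-1}D\xp$ and so $G=L^{-1}B_\perp$. \qed

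\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\paragraph{(a)} We have $\sigma=\hat Sz$. By condition 1, $\hat SG$ is invertible on $\orb$, so it has a bounded continuous inverse in a tube. Define there
\begin{equation}\label{eq:khat}
\hat k:=k-(\hat SG)^{-1}\hat Sr.
\end{equation}
By condition 2, $\hat SFz=0$ on $\Sigma$. Multiplying \eqref{eq:key} by $\hat S$ therefore gives
\[
\dot\sigma=\hat SG\,(u+\Delta-\hat k)\qquad\text{on }\Sigma,
\]
so $\hat k-\Delta$ is the unique equivalent control. Moreover $\hat k-k=o(d)$. Since $d(x)\le\|x-q\|$ for each $q\in\orb$, the difference $\hat k-k$ vanishes at $q$ and has derivative zero there.

\paragraph{(b)} By \eqref{eq:key} and (a), nominal solutions and sliding motions both obey equations of the form
\[
\dot z=\rho(s)Fz+o(d),
\]
with remainders $r$ and $r+G(\hat k-k)$, which do not involve $\Delta$. Choose $\mu\in(0,2\lambda/\max\rho)$ so that $-\mu$ is not an eigenvalue of the linear map $P\mapsto F\tr P+PF$ on symmetric matrices. Then some symmetric $P$ solves
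\[
F\tr P+PF+\mu P=-I.
\]
For $V:=z\tr Pz$ and either kind of motion,
\[
\dot V+\mu\rho(s)V=-\rho(s)\|z\|^2+o(d^2).
\]
Take $t_0=0$. As $\|z\|\asymp d$, there is a tube $\{d<\epsilon\}$ in which
\[
W(t):=V(z(t))\exp\Big(\mu\int_0^t\rho(s(v))\,dv\Big)
\]
is nonincreasing, and strictly decreasing while $z\ne0$.

A nominal solution with small $z(0)\ne0$ stays in this tube, and $W(t)\to0$ by \eqref{eq:decay} and the choice of $\mu$. Hence $V(z(0))=W(0)>0$. It follows that $P$ is positive definite, so $\sqrt V\asymp d$.

For a sliding motion in the tube, $W(t)\le W(0)$ now gives
\[
d(x(t))\le c\,e^{-\gamma t}d(x(0)),\qquad\gamma:=\tfrac12\mu\min\rho,
\]
with a constant $c\ge1$. If $d(x(0))<\delta:=\epsilon/(2c)$, this estimate keeps the motion in $\{d\le\epsilon/2\}$, so it holds throughout.

\paragraph{(c)} If $\Acl$ is $\cont{1}$, then \eqref{eq:stm} shows that $\Psi$ is $\cont{2}$, and so are $L$ and $\sigma$. Substituting the definitions of $r$ and $G$ into \eqref{eq:khat} gives
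\[
\hat k=(D\sigma\,g)^{-1}\big(\rho(s)\hat SFz-D\sigma\,f\big),
\]
which is $\cont{1}$ when $\sigma$ is $\cont{2}$ and $g$ is $\cont{1}$. Finally, if $g$ is $\cont{1}$ and $\xp$ is $\cont{3}$, then every factor in \eqref{eq:ABK} is $\cont{1}$, and so is $\Acl$. \qed

\end{document}
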